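# An Exact Lynch-Morawska Criterion for Linear and Narrowing-Finite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lynch and Morawska gave sufficient conditions for unification modulo a rewrite system to be solvable in polynomial time. This paper considers finite, convergent, forward-closed, non-subterm-collapsing systems and looks for the weakest possible replacement for their remaining condition, quasi-determinism. We find it for two classes of such systems: the linear ones, and those whose narrowing trees are finite. The second class contains every LM-system. In both classes, complete sets of unifiers can be computed in polynomial time if and only if the system is unitary, and this can be decided by inspecting finitely many equations.

In the same two classes, the problem of whether given substitutions cover all unifiers of a given problem is in P for unitary systems and is coNP-hard for all others. Non-linear systems with infinite narrowing trees remain open.

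## 1 Introduction

Few equational theories are known to admit a polynomial-time unification algorithm. For a finite, convergent and forward-closed rewrite system, unifiability is in NP [16] and may be NP-complete. These systems present exactly the theories given by finite convergent systems with the finite variant property [3, 5]. Lynch and Morawska [16] obtained a polynomial bound under two further conditions: the theory is not subterm-collapsing, and its equations satisfy a syntactic condition called quasi-determinism.

Gero, Bouchard and Narendran [11] showed that dropping any one of the conditions admits a system with NP-hard unification. Hono, Galatage, Gero, Narendran and Subburathinam [12] then showed how restrictive the conditions are. The systems that meet them, called LM-systems, have no overlaps between left-hand sides and no forward-overlaps. The monadic case is treated in [13]. Later work gives combination methods for forward-closed theories [8] and ways of pruning redundant unifiers [9]. To our knowledge, it does not enlarge the class for which a polynomial bound is known.

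There is an obvious limit to any enlargement. If some solvable problem has no most general unifier, then $n$ disjoint copies of it need $2^n$ unifiers. Complete sets of unifiers can therefore be computed in polynomial time only for *unitary* theories. In general this necessary condition is not sufficient, unless P = NP: unification in Boolean rings is unitary [17], yet it contains propositional satisfiability.

We show that the condition is sufficient for every finite, convergent, forward-closed, non-subterm-collapsing system that is linear or has finite narrowing trees. For these systems it is also decidable (Theorem 6.1). The linear case allows arbitrary overlaps and includes all string rewriting systems with the properties just listed.

The narrowing-finite case (Section 4) is short and gives a new proof of the polynomial bound for LM-systems. The linear case (Section 5) is the main work. There, instantiating one variable can change a normal form all the way up to its root, and can do so arbitrarily often. We show that inferences about a bounded neighbourhood of the input nevertheless suffice.

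Several ingredients are borrowed. Patterns and skeletons are a form of basic narrowing [14]. Resolving a clash by the unifiers of a small equation is the idea behind mutation [15, 16] and, for monoids, behind subword reversing [7]. Injective function symbols are studied in [4], and injectivity is proved for LM-systems in [12]. The passage from tree-shaped problems to arbitrary ones is modelled on tree duality in constraint satisfaction [6, 10].

The results have three limits. We have not settled systems that are non-linear and have an infinite narrowing tree. In the linear case the degree of the polynomial depends on the system. Finally, the criterion is exact for computing complete sets of unifiers. We do not claim that deciding unifiability is hard for every system that fails it.

## 2 Notation and Preliminaries

We use the standard terminology of rewriting [1] and unification [2]. The signature $\Sigma$ is finite, and terms are represented by directed acyclic graphs. We write $=_R$ for the congruence generated by $R$ and $t{\downarrow}$ for the normal form of $t$. A substitution is *normalized* if its values are normal forms.

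A *problem* is a finite set of equations over $\Sigma$, and *unifier* means unifier modulo $R$. A substitution $\sigma$ is an *$R$-instance* of $\theta$ if there is a $\tau$ with $x\sigma=_R x\theta\tau$ for all variables $x$ under consideration. The same word is used for terms. Without the prefix, "instance" is meant syntactically. An *mgu* is a unifier of which every unifier is an $R$-instance. The system $R$ is *unitary* if every solvable problem has an mgu.

A system is *subterm-collapsing* if some term is $R$-equal to one of its proper subterms. It is *linear* if no variable occurs twice in the same side of a rule. Forward-closure is used only through the following characterization.

**Theorem 2.1** [3]**.** *A convergent system is forward-closed exactly when every innermost redex reaches its normal form in one step.*

**Definition 1.** A system is *admissible* if it is finite, convergent, forward-closed and not subterm-collapsing.

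The set $RHS(R)$ consists of the rules of $R$ and the non-trivial equations $l_1\mu\approx l_2\mu$, where $l_1\to r_1$ and $l_2\to r_2$ are variable-disjoint copies of rules and $\mu$ is the syntactic mgu of $r_1$ and $r_2$. It is *quasi-deterministic* if no side is a variable, no equation has the same root on both sides, and no two equations have the same unordered pair of roots. An *LM-system* is an admissible system, right-reduced and almost-left-reduced in the sense of [12], for which $RHS(R)$ is quasi-deterministic.

**Theorem 2.2** [12]**.** *In an LM-system, no renamed left-hand side unifies syntactically with a non-variable subterm of a right-hand side, or with a non-variable proper subterm of a left-hand side.*

A variable has *depth* 0, a constant has depth 1, and $f(t_1,\dots,t_k)$ has depth one more than its deepest argument. A subterm at a position of length $n$ occurs at *level* $n$. Throughout, $c\ge1$ bounds the depth of both sides of every rule. A quantity is *bounded* if it has an upper bound that depends only on $R$ and $\Sigma$.

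### 2.1 Narrowing

A *narrowing step* on a tuple of terms selects a non-variable subterm $q$ and a fresh copy $l\to r$ of a rule such that $q$ and $l$ have a syntactic mgu $\mu$. It replaces that occurrence of $q$ by $r$ and applies $\mu$ to the whole tuple.

**Definition 2.** The *narrowing tree* of a symbol $f$ has root $(f(y_1,\dots,y_k),y_1,\dots,y_k)$. The children of a tuple are the results of its narrowing steps. A system is *narrowing-finite* if all these trees are finite.

## 3 Patterns and Skeletons

In this section $R$ is admissible. We collect the facts that both algorithms need.

**Lemma 3.1.** *Terms that are $R$-equal have the same variables, and a variable is $R$-equal only to itself.*

*Proof.* A rule whose right-hand side is a variable is a subterm-collapse. If a rule $l\to r$ erased a variable $y$, then $l\{y\mapsto r\}=_R r$ would be a subterm-collapse. So no rewrite step changes the set of variables of a term, and none starts or ends at a variable. ∎

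A *cell* is an equation $x_0=^? f(x_1,\dots,x_k)$ between variables that need not be distinct. A problem is *flat* if it consists of cells. Naming the subterms of a problem, and identifying the names of the two sides of each equation, gives an equivalent flat problem of linear size.

The *patterns* of $f$ are the tuple $(f(\bar y),\bar y)$ and the tuples $(r,\bar l)$ for the rules $f(\bar l)\to r$. In each pattern, the first component has the same variables as the others taken together. By Theorem 2.1, normal forms $a,\bar a$ satisfy $a=_R f(\bar a)$ if and only if $(a,\bar a)$ is an instance of a pattern of $f$.

Let $\sigma$ be a normalized unifier of a flat problem. For each cell, choose a fresh copy of a pattern of which $(x_0\sigma,\dots,x_k\sigma)$ is an instance, and equate it componentwise with $(x_0,\dots,x_k)$. These *pattern equations* have a syntactic mgu. Its restriction to the variables of the problem is a *skeleton* of $\sigma$, written $\sigma^\circ$.

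**Lemma 3.2.** *The skeleton $\sigma^\circ$ is a normalized unifier, and $\sigma=\sigma^\circ\lambda$ for some $\lambda$. Every subterm of a value of $\sigma^\circ$ occurs at level at most $c$ in some value of $\sigma^\circ$.*

*Proof.* Every instance of a pattern satisfies its cell, so $\sigma^\circ$ is a unifier. By construction $\sigma$ is an instance of it, and hence it is normalized.

Let $\mu$ be the syntactic mgu of the pattern equations. Every subterm of a value of $\mu$ has the form $q\mu$, where $q$ is a subterm of those equations. Such a $q$ is a variable of the problem, or occurs at level at most $c$ in a term equated with such a variable. ∎

Trying all choices of patterns thus gives a finite complete set of unifiers. The same method, with some variables treated as constants, decides the $R$-instance relation. Hence it is decidable whether a given problem has an mgu.

**Lemma 3.3.** *Suppose that $f(\bar x)=^? f(\bar y)$, with all variables distinct, has an mgu for every $f$. Then:*

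(a) *$f(\bar s)=_R f(\bar t)$ implies $s_i=_R t_i$ for all $i$.*

(b) *If a problem has an idempotent syntactic mgu $\mu$, then every unifier $\sigma$ satisfies $x\sigma=_R x\mu\sigma$ for all $x$.*

(c) *Normal forms that are $R$-instances of each other differ by a renaming.*

*Proof.* (a) Let $\theta$ be the mgu. For some $\tau$ we have $x_i\theta\tau=_R x_i=_R y_i\theta\tau$ for all $i$. By Lemma 3.1, all $x_i\theta$ and $y_i\theta$ are variables. The terms $f(\bar x\theta)$ and $f(\bar y\theta)$ have the same variables, so each $y_i\theta$ equals some $x_j\theta$. Applying $\tau$ gives $i=j$. Thus $\theta$, and with it every unifier, equates $x_i$ with $y_i$.

(b) By (a), decomposition preserves the set of unifiers. So do the other steps of a successful syntactic unification.

(c) Let $t'=_R t\alpha$ and $t=_R t'\beta$. Then $t=_R t\alpha\beta$, and (a) gives $z\alpha\beta=_R z$ for each variable $z$ of $t$. By Lemma 3.1, $\alpha$ maps these variables to distinct variables. So $t\alpha$ is a normal form and equals $t'$. ∎

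We refer to (a) as *injectivity*.

## 4 Narrowing-Finite Systems

In this section we show that when small equations have mgus, every clash determines a narrowing step that loses no solution.

**Theorem 4.1.** *Let $R$ be admissible and narrowing-finite. Suppose that $q=^?q'$ has an mgu whenever it is solvable and $q,q'$ are variable-disjoint copies of non-variable subterms occurring in the narrowing trees. Then $R$ is unitary. For a problem of size $n$, solvability is decided and an mgu is found by $O(n)$ syntactic unifications of size $O(n)$.*

*Proof.* The hypothesis includes that of Lemma 3.3. Let $S$ be flat. For each cell $C$ we keep a fresh copy $P_C$ of a tuple from the narrowing tree of its symbol, starting with the root. Let $E$ be the problem that equates the variables of each cell $C$ with $P_C$.

Every tuple in the tree satisfies the cell modulo $R$, so unifiers of $E$ restrict to unifiers of $S$. We maintain the converse, that every unifier of $S$ extends to a unifier of $E$.

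Run syntactic unification on the graph of $E$. That is, merge the two sides of each equation, merge the arguments of merged terms with equal roots, and finally test for a cycle. By injectivity, merged subterms are $R$-equal under every unifier of $E$. There are three outcomes.

*Success.* By Lemma 3.3(b), the syntactic mgu restricts to an mgu of $S$.

*A cycle.* A unifier of $E$ would give a subterm-collapse, so $S$ is unsolvable.

*A clash.* Subterms $q$ of $P_C$ and $q'$ of $P_{C'}$ with different roots have been merged. If $C=C'$, replace $q'$ by a renamed copy. Every unifier of $E$ yields a unifier of $q=^?q'$. So if this equation is unsolvable, then so is $S$.

Otherwise let $\theta$ be a normalized mgu of it. The terms $q\theta$ and $q'\theta$ are distinct and $R$-equal, so one of them, say $q\theta$, is reducible. Since $\theta$ is normalized, $(q|_p)\theta=l\tau$ for a non-variable position $p$ of $q$ and a fresh rule $l\to r$. In particular, $q|_p$ and $l$ have a syntactic mgu $\mu$.

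Every unifier $\sigma$ of $E$ is an $R$-instance of $\theta$ on the variables of $q$. It therefore extends to a unifier of $q|_p=^?l$. By Lemma 3.3(b), $P_C\sigma$ is an $R$-instance of $P_C\mu$, and $P_C\mu$ is $R$-equal to the result of the narrowing step at $q|_p$. Replacing $P_C$ by a fresh copy of that result maintains the invariant, and we start a new round.

Each clash moves one cell down a finite tree, so there are $O(n)$ rounds. Only finitely many pairs $q,q'$ can occur, and the step for each pair can be tabulated in advance. ∎

**Corollary 4.2.** *Every LM-system satisfies the hypotheses of Theorem 4.1.*

*Proof.* By Theorem 2.2, the narrowing trees contain only the patterns. Each non-variable subterm $q$ in them is either some $f(\bar y)$ or is *rigid*, meaning that $q\theta$ is a normal form for every normalized $\theta$.

For two rigid terms, every normalized unifier is syntactic. For $f(\bar y)$ and a rigid term $q$, a normalized unifier makes $(q,\bar y)$ an instance of a pattern of $f$ whose first component has the root of $q$. Quasi-determinism allows at most one such pattern. In both cases syntactic unification gives an mgu.

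A normalized unifier of $f(\bar y)=^?g(\bar z)$ makes the two sides identical, or makes the equation an instance of a member of $RHS(R)$. If $f=g$, only the first is possible. If $f\ne g$, only the second is possible, and there is at most one such member. ∎

The theorem also applies to theories that no LM-system presents. Consider

$$h(d(x))\to a(b(x)),\qquad f(a(x))\to g(h(x)),\qquad f(a(d(x)))\to g(a(b(x))).$$

This system is admissible, its narrowing trees have height at most two, and the hypothesis is easily checked. Any equivalent convergent system over the same signature must contain both of the first two equations, in some orientation. The left-hand side of the first then overlaps a side of the second, which Theorem 2.2 forbids in an LM-system.

## 5 Linear Systems

We now drop the restriction on narrowing. The following admissible linear system shows what can happen:

$$a(b(x))\to f(x),\quad b(a(x))\to g(x),\quad f(a(x))\to a(g(x)),\quad g(b(x))\to b(f(x)).$$

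It is unitary, because $f$ and $g$ are mere abbreviations. Substituting $a(x)$ for $x$ turns the normal form $f^n(x)$ into $a(g^n(x))$, and then substituting $b(x)$ turns that into $f^{n+1}(x)$. So the pattern used at a cell can change arbitrarily often, and the counting argument of Section 4 is lost.

Put

$$M=c^2+c,\qquad L=cM+1,\qquad K=L+2c,\qquad H=cK.$$

**Theorem 5.1.** *Let $R$ be admissible and linear. Suppose that every solvable equation between variable-disjoint terms of depth at most $H$ has an mgu. Then $R$ is unitary, and a polynomial-time algorithm decides solvability and returns an mgu.*

The proof comes at the end of the section, after a series of claims. Until then we assume the hypotheses of the theorem. In particular, Lemma 3.3 applies.

### 5.1 Tests

If a normal form $a$ is $R$-equal to $f(a_1,\dots,a_k)$ with all $a_i$ in normal form, put $a.(f,i)=a_i$. By injectivity this is a partial function. A *path* is a sequence of such pairs $(f,i)$, and $a.\pi$ is defined by composition. A position in a term determines a path, and we use the same letter for both. If $a.\pi$ is defined, then

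$$\bigl((a\eta){\downarrow}\bigr).\pi=\bigl((a.\pi)\eta\bigr){\downarrow}.$$

A *test* is a pair $T=(\pi,g)$, and its *length* is $|\pi|+1$. A term with normal form $a$ *passes* $T$ if $a.\pi$ is defined and is $R$-equal to a term with root $g$.

The terms that pass $T$ are exactly the $R$-instances of one linear term, whose depth is the length of $T$. Conversely, a term is an $R$-instance of a linear term $q$ exactly when it passes the tests given by the non-variable positions of $q$.

Let $u$ have depth at most $H$, let $T$ have length at most $c$, and suppose that some instance of $u$ passes $T$. By hypothesis there is a normalized substitution $\theta_{u,T}$ on the variables of $u$ such that $u\eta$ passes $T$ exactly when $\eta$ is an $R$-instance of $\theta_{u,T}$. Up to renaming there are finitely many pairs $(u,T)$, so these substitutions can be chosen of bounded depth.

Write $a\approx_n b$ if $a$ and $b$ agree at all levels below $n$, apart from the names of variables.

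**Claim 5.2.** *Normal forms $a\approx_{cn}b$ pass the same tests of length at most $n$. If $a.\pi$ is a variable, then this variable occurs in $a$ at level at most $c|\pi|$.*

*Proof.* Let $n\ge1$ and $a=_R f(\bar a)$ with $\bar a$ in normal form, so that $(a,\bar a)=(r,\bar l)\tau$ for a pattern $(r,\bar l)$. Since $r$ is linear and has depth at most $c$, we have $b=r\tau'$ with $y\tau'\approx_{c(n-1)}y\tau$ for all variables $y$ of $r$. Hence $b=_R f(\bar l\tau')$, which settles the tests of length 1.

If $n\ge2$, then $l_i\tau'$ is a normal form. Indeed, a redex would lie at a non-variable position of $l_i$, and by left-linearity $l_i\tau$ would have a redex at the same position. Thus $b.(f,i)=l_i\tau'\approx_{c(n-1)}a.(f,i)$, and induction applies.

For the last assertion, note that a variable at level $j$ of $l_i\tau$ occurs at level at most $j+c$ of $r\tau$. ∎

**Claim 5.3.** *Let $\sigma$ and $\iota$ be normalized unifiers of a flat problem. Suppose that, for each variable $x$, the term $x\iota$ passes every test of length at most $c$ that $x\sigma$ passes. Then $\iota$ is an $R$-instance of $\sigma^\circ$.*

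*Proof.* Consider a cell $x_0=^?f(\bar x)$ with chosen pattern $(r,\bar l)$. Each $x_i\iota$ is an $R$-instance of the linear term $l_i$. The $l_i$ share no variables, so $\bar x\iota=_R\bar l\tau$ for a single $\tau$, and then $x_0\iota=_R r\tau$. Thus $\iota$ extends to a unifier of the pattern equations, and Lemma 3.3(b) applies. ∎

When a requirement is pushed from a term to its arguments, it normally grows at each step. The next claim shows that a *failed* requirement can be pushed down without growing.

**Claim 5.4.** *Let $u$ be a non-variable normal form that fails a test $T$ of length at most $c$, while some instance of $u$ passes $T$. Obtain $\hat u$ from $u$ by replacing the subterms at level $L$, and the variable occurrences at smaller levels, by distinct new variables. Then there are a position $p\ne\epsilon$ of $\hat u$ and a test $T'$ of length at most $c$ such that*

(a) *$u|_p$ fails $T'$, and*

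(b) *whenever $\hat u\eta$ passes $T$, the term $(\hat u|_p)\eta$ passes $T'$.*

*Proof.* Let $\theta=\theta_{\hat u,T}$ and suppose that the claim is false. Then, for every position $p\neq\epsilon$ of $\hat u$,

$$u|_p\text{ passes every test of length at most }c\text{ that }(\hat u|_p)\theta\text{ passes.}\tag{1}$$

Write $u=f(u_1,\dots,u_k)$ and $\hat u=f(\hat u_1,\dots,\hat u_k)$. Flatten the terms $\hat u_i$ into a problem with one variable $x_p$ for each position $p\ne\epsilon$ of $\hat u$, and one cell for each such position that is not a variable. This problem has the normalized unifiers

$$\sigma:x_p\mapsto\bigl((\hat u|_p)\theta\bigr){\downarrow}\qquad\text{and}\qquad\iota:x_p\mapsto u|_p.$$

Write $\sigma=\sigma^\circ\lambda$, $w_i=x_i\sigma^\circ$ and $v_i=x_i\sigma$. By (1) and Claim 5.3, the tuple $\bar u$ is an $R$-instance of $\bar w$.

We show that $w_i\approx_M v_i$. Let $z$ be a variable at a position $\pi$ of $w_i$ with $|\pi|<M$. We must show that $z\lambda$ is a variable.

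Since $u_i$ is an $R$-instance of $w_i$, the term $u_i.\pi$ is defined. Since $\hat u_i\approx_{cM}u_i$, Claim 5.2 shows that $\hat u_i.\pi$ is defined as well. Let $\eta$ map the variable at each position $p$ of $\hat u$ to $x_p\sigma^\circ$. Then $w_i=_R\hat u_i\eta$, because $\sigma^\circ$ is a unifier. Therefore $(\hat u_i.\pi)\eta=_R z$.

By Lemma 3.1, $\hat u_i.\pi$ is a variable of $\hat u$, say the one at position $p$, and $x_p\sigma^\circ=z$. Claim 5.2 gives $|p|\le c(M-1)+1<L$. Hence $u|_p$ is itself a variable, and it passes no test. By (1), $x_p\sigma=z\lambda$ passes no test of length 1, so it is a variable.

Now let $(f(\bar v){\downarrow},\bar v)=(r,\bar l)\tau$ for a pattern $(r,\bar l)$. As $\bar l$ is linear and $w_i\approx_M v_i$, we have $\bar w=\bar l\tau'$, where $y\tau'\approx_{c^2}y\tau$ and $y\tau'\lambda=y\tau$ for all variables $y$ of $\bar l$. The term $r\tau'$ is a normal form, because its instance $r\tau$ is one.

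The term $r\tau=_R\hat u\theta$ passes $T$, so by Claim 5.2 the term $r\tau'=_R f(\bar w)$ passes $T$. Then its $R$-instance $u$ passes $T$, a contradiction. ∎

### 5.2 Derivations

An *address* $x\pi$ consists of a variable $x$ of a problem and a path $\pi$. Its *depth* is $|\pi|$. Under a normalized substitution $\sigma$ it *denotes* $(x\sigma).\pi$, if that is defined.

A *fact* has the form $\alpha\doteq\beta$ or $\alpha\doteq f(\beta_1,\dots,\beta_k)$, where $\alpha$, $\beta$ and the $\beta_i$ are addresses. Its depth is the largest depth of these addresses. It is *true* under $\sigma$ if all of them are defined and the equation holds modulo $R$. A fact true under $\sigma$ is true under every normalized $R$-instance of $\sigma$.

Cells are facts of depth 0. The statement "$\alpha$ passes $(\pi,g)$" is the fact $\alpha\pi\doteq g(\alpha\pi(g,1),\dots,\alpha\pi(g,k))$.

A set of facts *entails* a fact if the latter is true under every normalized substitution under which the former are true.

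**Definition 3.** The facts *$N$-derivable* from a flat problem $S$ form the least set of facts over the variables of $S$ that contains the cells, and contains every fact of depth at most $N$ entailed by at most $N$ of its members.

Derivable facts are true under all normalized unifiers of $S$. A map of variables that sends cells to cells sends derivable facts to derivable facts. For fixed $N$ there are only finitely many such entailments up to renaming, so they can be tabulated, and the $N$-derivable facts can be computed in polynomial time.

The next claim says that derivations can carry out normalization.

**Claim 5.5.** *For each $h$, the following holds for all sufficiently large $N$, independently of the problem. Let $\alpha_1,\dots,\alpha_n$ be addresses of depth at most $h$, defined under a normalized substitution $\sigma$. Suppose that each $\alpha_i$ satisfies one of these conditions:*

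(a) *it denotes a variable not denoted by an earlier address, and $\alpha_i\doteq\alpha_i$ is $N$-derivable;*

(b) *it is the left side of a true, $N$-derivable fact whose right side contains only earlier addresses.*

*Then every true fact of depth at most $h$ whose addresses start at variables in the list is $N$-derivable.*

*Proof.* We give *names* to terms. The name $[u]$ is an address denoting $u$, and no term gets two names. The subterms of a named term are named, and the fact $[g(u_1,\dots,u_k)]\doteq g([u_1],\dots,[u_k])$ is derivable. An address $\beta$ denoting $u$ is *resolved* if $\beta\doteq[u]$ is derivable.

The basic step is as follows. Suppose that $\beta$ denotes $q\tau$, where $q$ has depth at most $c$ and $y\tau$ is named for each variable $y$ of $q$. Suppose also that boundedly many derivable facts force $\beta$ to be $R$-equal to $q$, with each $y$ read as $[y\tau]$. By injectivity, these facts entail $\beta p\doteq[y\tau]$ for each position $p$ of a variable $y$ in $q$, and $\beta p\doteq g(\beta p1,\dots,\beta pk)$ for each other position.

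Treating the positions of $q$ from the leaves upward, we derive facts $\beta p\doteq g([u_1],\dots,[u_k])$. If $g(u_1,\dots,u_k)$ has no name, we name it $\beta p$. Otherwise we derive the equality of $\beta p$ with its name. In the end $\beta$ is resolved.

First we go through the list. In case (a), the address becomes the name of its variable. An equality with a resolved address resolves $\alpha_i$ at once. For a fact $\alpha_i\doteq f(\bar\beta)$, the terms denoted form an instance $(r,\bar l)\tau$ of a pattern. The facts between names along $\bar l$ force $\alpha_i$ to equal $r$, with each $y$ read as $[y\tau]$. So the basic step applies.

Next we read patterns in the other direction. Let $\beta$ be resolved and of depth at most $h$, and let it denote $b=_R f(b_1,\dots,b_k)$, where $(b,\bar b)=(r,\bar l)\tau$. The facts between names along $r$ force each $\beta(f,j)$ to equal $l_j$. The basic step resolves these addresses, and we derive $\beta\doteq f([b_1],\dots,[b_k])$.

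By induction on depth, every defined address of depth at most $h$ that starts at a listed variable is resolved, and has this last fact for every applicable $f$. Since names are unique, the true facts in question follow. Every inference had boundedly many premises, and all addresses had depth at most $h+c+1$. ∎

### 5.3 Tree Problems

A *tree problem* is built from a single variable by repeatedly adding a cell whose variables are distinct and all new except one. By Lemma 3.2, every subterm of a skeleton has an address of depth at most $c$. The next proof returns to a skeleton after each step, and this keeps the addresses from getting longer.

**Claim 5.6.** *There is a bounded $N$ such that every solvable tree problem has an mgu that is a skeleton, and under which every true fact of depth at most $c+H$ is $N$-derivable.*

*Proof.* Let $h$ be $c+H+1$ plus the largest depth of a value of any $\theta_{u,T}$. Take $N$ large enough for Claim 5.5 and for the inferences below, all of which have bounded size.

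We use induction on the construction. A single variable is trivial. Let $J'$ be solvable and obtained from $J$ by adding one cell. Call a normalized unifier $\gamma$ of $J$ *good* if it satisfies the following.

- (G1) Every unifier of $J'$ is an $R$-instance of $\gamma$ on the variables of $J$.
- (G2) $\gamma=\delta\lambda$, where $\delta$ is a skeleton for $J$ and the values of $\lambda$ have depth at most $H$.
- (G3) Every fact over $J$ of depth at most $c+H$ that is true under $\gamma$ is derivable from $J'$.

The induction hypothesis provides a good unifier.

If $\gamma$ is good, then by (G2) and Lemma 3.2 each subterm $u$ of a value of $\gamma$ has an address $\langle u\rangle$ of depth at most $c+H$. By (G3), the facts $\langle g(u_1,\dots,u_k)\rangle\doteq g(\langle u_1\rangle,\dots,\langle u_k\rangle)$ and $y\doteq\langle y\gamma\rangle$ are derivable. List the addresses $\langle u\rangle$ from the leaves upward, followed by the variables of $J$. This *list of $\gamma$* satisfies the hypothesis of Claim 5.5.

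It suffices to find a normalized mgu of $J'$ whose true facts of depth at most $c+H$ are derivable. Its skeleton is again an mgu and has no additional true facts.

*Case 1: the old variable is an argument of the new cell.* Extend a good $\gamma$ by giving new variables to the other arguments and evaluating the cell. The result is an mgu of $J'$. Append the new arguments and then the left side of the cell to the list of $\gamma$, and apply Claim 5.5.

*Case 2: the new cell is $x=^?f(\bar y)$ with $x$ old.* Suppose first that $\gamma$ is good and $x\gamma$ passes $(\epsilon,f)$. Extend $\gamma$ by $y_i\mapsto(x\gamma).(f,i)$. By (G1) and injectivity, this is an mgu of $J'$. The new cell entails $y_i\doteq x(f,i)$. So each true fact of depth at most $c+H$ follows from one over $J$ of depth at most $c+H+1$, and Claim 5.5 derives the latter.

Now suppose that $x\gamma$ fails $(\epsilon,f)$. We construct another good unifier with strictly more pairs $(y,T)$ such that $T$ has length at most $K$ and the value of $y$ passes $T$. There are finitely many such pairs, so repeating the construction leads to the previous situation.

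*Descent.* Put $u_0=x\gamma$ and $T_0=(\epsilon,f)$. We define occurrences $u_j$ in $x\gamma$ and tests $T_j$ of length at most $c$ such that $u_j$ fails $T_j$, while "$\langle u_j\rangle$ passes $T_j$" is derivable. For $j=0$, derivability comes from the new cell. Since $J'$ is solvable, (G1) shows that some instance of $u_j$ passes $T_j$.

As long as $u_j$ lies at a non-variable position of $x\delta$, apply Claim 5.4 to obtain $u_{j+1}$ and $T_{j+1}$. By part (b) of that claim, the fact for $j+1$ is entailed by the fact for $j$ and the facts describing the top $L$ levels of $u_j$.

Let $(u,T)$ be the pair at which this stops. Then $u$ is a subterm of a value of $\lambda$, so it has depth at most $H$. Either $u=x\gamma$, or its predecessor occurs at level at most $c$ in some value of $\gamma$, by Lemma 3.2. In both cases $u$ occurs at level at most $c+L$ in some $y\gamma$. Prefixing $T$ with the path to this occurrence gives a test $T^*$ of length at most $K$ that $y\gamma$ fails.

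*Instantiation.* Let $\theta=\theta_{u,T}$, with new variables in its values, and put $\gamma'=(\gamma\theta){\downarrow}$. This is a unifier of $J$. It satisfies (G1), because "$\langle u\rangle$ passes $T$" is true under every normalized unifier of $J'$. Its values pass all the tests passed by those of $\gamma$, and $y\gamma'$ passes $T^*$.

The fact "$\langle u\rangle$ passes $T$", together with the facts describing $u$, forces the addresses $\langle z\rangle$ of the variables of $u$ to denote an $R$-instance of $\theta$. Hence the facts describing $\theta$ are derivable. These are the links between the addresses $\langle z\rangle p$, for positions $p$ of $z\theta$, and the equalities between occurrences of the same variable.

List these addresses from the leaves upward, and follow them by the rest of the list of $\gamma$. By Claim 5.5, $\gamma'$ satisfies (G3).

*Truncation.* Write $\gamma'=\gamma'^{\circ}\lambda'$. Obtain $\lambda''$ by replacing the subterms at level $H$ in the values of $\lambda'$ by distinct new variables, and put $\gamma''=\gamma'^{\circ}\lambda''$. This is a unifier of $J$ satisfying (G2). Since $\gamma'$ is an instance of it, it is normalized and satisfies (G1) and (G3).

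Corresponding values of $\gamma'$ and $\gamma''$ are related by $\approx_H$, and $H=cK$. By Claim 5.2, they pass the same tests of length at most $K$. So $\gamma''$ is the required good unifier. ∎

We now pass to arbitrary problems. Fix $N$ as in Claim 5.6, and fix a variable $*$.

**Claim 5.7.** *Every solvable flat problem $S$ has a normalized unifier $\sigma_*$, with no variable other than $*$ in its values, whose skeletons are mgus. It can be computed in polynomial time.*

*Proof.* For each variable $x$ of $S$ we define tree problems $J(x,n)$, rooted at a copy of $x$. The problem $J(x,0)$ is that copy alone. To form $J(x,n+1)$, attach to the root one copy of a cell for each place at which $x$ occurs in that cell. At every other place of the copy, occupied in $S$ by $y$, attach a copy of $J(y,n)$.

These problems map to $S$, so every unifier of $S$ lifts to them. Let $t(x,n)$ be the value of the root under the mgu given by Claim 5.6.

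*The depth of $t(x,n)$ is limited independently of $n$.* Each of its subterms has an address of depth at most $c$. Suppose that the addresses of a subterm and of one of its proper subterms had the same image in $S$. A lifted unifier of $S$ would then make instances of these two terms, under one substitution, $R$-equal. That is a subterm-collapse. So the depth is at most the number of addresses of depth at most $c$ over $S$.

Let $A(x,n)$ be the set of normal forms that the root takes under unifiers of $J(x,n)$. These are the normal $R$-instances of $t(x,n)$. The sets decrease as $n$ grows, and only finitely many can occur. So there is an $n_0$ such that, for every $x$, the set $A(x,n)$ has a constant value $A(x)$ for $n\ge n_0$. Put $t_x=t(x,n_0)$.

Let $x\sigma_*$ be $t_x$ with every variable replaced by $*$. It is a normal form, by left-linearity. By Claim 5.2, it passes the same tests as $t_x$.

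*The substitution $\sigma_*$ is a unifier.* Given a cell $x_0=^?f(x_1,\dots,x_k)$, take a copy of it and attach $J(x_i,n_0)$ at each place $i$. The normal forms taken at place $i$ by unifiers of this tree problem lie in $A(x_i)$. All of $A(x_i)$ is taken, because $A(x_i)=A(x_i,n_0+1)$. By Lemma 3.3(c), the mgu has a renaming of $t_{x_i}$ at place $i$. Replacing all variables by $*$ shows that $\sigma_*$ satisfies the cell.

*Its skeletons are mgus.* If $\iota$ is a normalized unifier of $S$, then $x\iota\in A(x)$. So $x\iota$ passes every test that $x\sigma_*$ passes, and Claim 5.3 applies.

*Computation.* Compute the facts $N$-derivable from $S$. Call an address $\alpha$ of depth at most $c$ *free* if $\alpha\doteq\alpha$ is derivable but no fact $\alpha\doteq g(\dots)$ is.

A free address $x\pi$ denotes $*$ under $\sigma_*$. Otherwise $x\sigma_*$, and hence $t_x$, would pass some test $(\pi,g)$. By Claim 5.6, the corresponding fact would be derivable from $J(x,n_0)$, and so from $S$.

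Assign $*$ to the free addresses. Whenever a derivable fact has an unassigned left side and a fully assigned right side, assign the normal form of the right side to the left side. Derivable facts are true under $\sigma_*$, so every assigned term is the one denoted under $\sigma_*$. Each assignment needs at most one rewrite step and adds boundedly many nodes to the graph. The whole process therefore takes polynomial time.

It remains to see that every variable $x$ is assigned. The subterms of $t_x$ have addresses of depth at most $c$ in $J(x,n_0)$. By Claim 5.6, the facts that link these addresses to each other and to the root are derivable, and so are their images in $S$.

Consider a variable $z$ of $t_x$, and let $\alpha$ be the image of its address. The lift of $\sigma_*$ is obtained from the mgu of $J(x,n_0)$ by a substitution $\eta$ with $t_x\eta=_R x\sigma_*$. Injectivity gives $z\eta=*$, so $\alpha$ denotes $*$ under $\sigma_*$. Hence no fact $\alpha\doteq g(\dots)$ is derivable. The fact $\alpha\doteq\alpha$ is derivable by Claim 5.6, so $\alpha$ is free. By induction on the subterms of $t_x$, the variable $x$ is assigned. ∎

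*Proof of Theorem 5.1.* Flatten the problem and run the computation of Claim 5.7, which takes polynomial time on every input. If some variable is left unassigned, or the result is not a unifier, then the problem is unsolvable. Otherwise read off a pattern for each cell and solve the pattern equations syntactically. By Claim 5.7, the result is an mgu. ∎

## 6 The Criterion and the Covering Problem

In this section we combine the two algorithms and show that their hypothesis on small equations cannot be weakened.

**Theorem 6.1.** *Let $R$ be finite, convergent, forward-closed and not subterm-collapsing. Suppose that $R$ is linear or narrowing-finite. Let $D$ be $H$ in the first case, and the largest depth of a term in the narrowing trees in the second. The following are equivalent:*

(a) *A complete set of unifiers can be listed in polynomial time for every problem.*

(b) *$R$ is unitary.*

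(c) *Every solvable equation between variable-disjoint terms of depth at most $D$ has an mgu.*

*For systems satisfying the hypotheses, these conditions are decidable.*

*Proof.* Clearly (b) implies (c). Theorems 4.1 and 5.1 show that (c) implies (a).

Suppose that (b) fails. By Section 3, some problem $S$ has a finite complete set $\{\theta_1,\dots,\theta_m\}$ of pairwise incomparable unifiers with $m\ge2$. No unifier of $S$ has both $\theta_1$ and $\theta_2$ as $R$-instances. Hence every complete set for $n$ disjoint copies of $S$ has at least $2^n$ members, and (a) fails.

Up to renaming, (c) concerns finitely many equations, and each can be checked as in Section 3. ∎

For linear systems, forward-closure may be replaced by the finite variant property. Such a system has a finite forward closure [3], and forward overlaps of linear rules are linear. For convergent, forward-closed string rewriting systems, the hypothesis on subterm-collapse is itself decidable [13].

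The same criterion determines the complexity of a decision problem. For a fixed system $R$, the *covering problem* is as follows.

**Instance:** A problem $S$ and substitutions $\rho_1,\dots,\rho_k$.

**Question:** Is every unifier of $S$ an $R$-instance of some $\rho_i$ on the variables of $S$?

**Corollary 6.2.** *Let $R$ satisfy the hypotheses of Theorem 6.1. Its covering problem is in P if $R$ is unitary, and is coNP-hard otherwise.*

*Proof.* Let $R$ be unitary. If $S$ is unsolvable, the answer is yes. Otherwise compute an mgu $\gamma$. The answer is then yes exactly when $\gamma$ is an $R$-instance of some $\rho_i$.

To test this, rename the variables in the values of $\rho_i$ apart from those of $\gamma$, and solve the equations $x\gamma=^?x\rho_i$. By Lemma 3.1, $\gamma$ is an $R$-instance of $\rho_i$ if and only if these equations have an mgu that maps the variables in the values of $\gamma$ to distinct variables.

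Now let $R$ not be unitary, and take $S$ and $\theta_1,\dots,\theta_m$ as in the previous proof. We reduce from validity of formulas in disjunctive normal form. Use one copy of $S$ for each propositional variable, with $\theta_1$ standing for true and $\theta_2$ for false. List the following substitutions, each using new variables in its values and acting as the identity on all other copies:

- for each consistent conjunction of the formula, the one that acts as $\theta_1$ or $\theta_2$ on the copies it mentions, according to the signs of its literals;
- for each copy and each $j\ge3$, the one that acts as $\theta_j$ on that copy.

The combinations of one $\theta_j$ per copy form a complete set of unifiers. Every combination that uses some $j\ge3$ is covered. Since the $\theta_j$ are incomparable, any other combination is covered exactly when its truth assignment satisfies the formula. ∎
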